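# FedPAL: The Optimal Convergence Rate of Black-Box Federated Knowledge Distillation with Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated knowledge distillation (KD), clients with private models cooperate by exchanging predictions on public data. The FedAL algorithm of Han, Shi, and Huang adds an adversarial discriminator, and its convergence theorem states a squared gradient error of order $R^{-1/2}$ after $R$ iterations. We show that this theorem needs a correction, because with the leave-one-out distillation target the game may have no approximate stationary point. Using the average of all clients as the target, we propose Federated KD with Perturbed Adversarial Learning (FedPAL). It attains error $\tilde O((d/R)^{2/3})$ for any smooth, possibly nonconcave, discriminator with $d$ parameters. Its randomized discriminator is also an approximate global best response. We then prove that the exponent $2/3$ is optimal among all interactive protocols, even with unlimited local computation. For a fixed number of classes and a fixed discriminator size, error $\epsilon^2$ costs $\tilde\Theta(\epsilon^{-3})$ bits per client in the worst case.

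## I. Introduction

Organizations with small and differently distributed datasets can gain from training together, yet they may be unable to disclose their data or their models. Federated KD [2] lets them cooperate through model outputs alone. Each client reports logits on unlabeled public inputs and learns from the average report. FedAL [1] adds a discriminator that guesses which client produced an output, while the clients try to make it fail.

The convergence theorem of FedAL [1, Theorem V.8] concerns $T$ rounds of $\tau$ iterations. It bounds the average squared gradient norm of all players, with a stated rate of $O((T\tau)^{-1/2})$ and no convexity or concavity assumption. At that rate, error $\epsilon^2$ takes $O(\epsilon^{-4})$ exchanges of logits.

**Key question:** *How much communication do black-box clients and a nonconcave discriminator need in order to approach a stationary point?*

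Three difficulties stand in the way. First, the clients chase moving targets and need not share an objective. Second, the best response of a nonconcave discriminator can jump, which defeats the usual analysis of variance reduction. Third, lower bounds for gradient oracles do not apply to clients that know their own models completely and may send arbitrary messages.

Our contributions are the following.

- *A corrected game.* We give a counterexample to [1, Theorem V.8]. With the average of all clients as the target, the clients share an exact potential.
- *A faster rate and a stronger guarantee.* FedPAL has error $\tilde O((d/(T\tau))^{2/3})$ under arbitrary data heterogeneity. The same bound holds for the squared best-response gap of the discriminator.
- *A matching lower bound.* Every protocol needs $\Omega(\epsilon^{-3}/\log^3(1/\epsilon))$ bits, already for two clients, two classes, and a constant discriminator.

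These results concern communication and samples, not running time. FedPAL uses global maximization over the discriminator parameter, and it treats the discriminator architecture as public. Client models remain black boxes.

## II. Related Work

Convergence of distillation-based training was studied in [3], [4]. Recently, Liu et al. [5] obtained the rate $O(R^{-1/2})$ for federated KD with compressed gradient uploads, and Medjadji et al. [6] analyzed objectives that change between rounds. Dubey and Huo [7] gave matching bounds for the statistical error of logit quantization, which is a different quantity from stationarity.

Recursive variance reduction [8], [9] gives the exponent $2/3$ for nonconvex minimization, and this is optimal for stochastic gradient oracles [10]. Min-max methods reach that exponent under strong concavity [11], [12]. Khan and Xu [13] treat nonconcave problems under a Kurdyka–Łojasiewicz condition. Without such structure, one can use a maximization oracle [14] or smooth the inner maximum [15]. Table I compares the closest guarantees. Stationarity of the Moreau envelope, used in [14] and in the lower bounds of [16], is a different criterion from ours.

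**Table I. Squared stationarity error after $R$ iterations or samples.**

| Ref. | Setting | Maximizing player | Rate | Optimal among |
|---|---|---|---|---|
| [1] | Black-box KD | Nonconcave | $R^{-1/2}$ (stated) | – |
| [5] | KD with gradient uploads | None | $R^{-1/2}$ | – |
| [11], [12] | General min-max | Strongly concave | $R^{-2/3}$ | Gradient methods |
| [14] | Maximization oracle | Nonconcave | $R^{-1/2}$ (Moreau envelope) | – |
| Ours | Black-box KD | Nonconcave, randomized | $\tilde O((d/R)^{2/3})$ | All protocols |

Our upper bound uses the estimator of [8], [9] and the perturbed-leader idea from online learning [17]. Terenin and Negrea [18] proved Bregman bounds for Gaussian process perturbations. Lemma D.2 is a bound of that kind, and its independent-copy argument appears for linear perturbations in [19]. The additional step here is to put the *estimated* discriminator objective inside the Lyapunov function, so that smoothing costs nothing in the exponent.

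Our lower bound draws on chain constructions [10] and on communication lower bounds for local search and potential games [20], [21]. It also uses the interactive data-processing inequality of Liu, Cuff, and Verdú [22] and Hadar et al. [23], of which Lemma E.4 is a direct-sum form. We know of no earlier tight bit complexity for stationarity in federated KD.

## III. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ clients and $K\ge2$ classes. Client $n$ has a data distribution $\mathcal D_n$, a model with logits $f_n(x,\theta_n)\in\mathbb R^K$, and a local loss
$$L_n(\theta_n)=\mathbb E_{(x,y)\sim\mathcal D_n}\ell(y,f_n(x,\theta_n)).$$
All parties can sample the public distribution $\mathcal P$ with shared randomness. Let $\psi$ be the softmax at temperature one, and write
$$\Theta=(\theta_n)_n,\qquad p_n=\psi(f_n),\qquad \bar f=\frac1N\sum_nf_n,\qquad \bar p=\psi(\bar f).$$

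The discriminator has parameter $w\in\mathbb R^d$. Let $u_n(p,w)\le0$ be minus its cross-entropy on input $p$ when the true client is $n$. It maximizes
$$\mathcal U(\Theta,w)=\frac1N\sum_nU_n(\theta_n,w),\qquad U_n(\theta_n,w)=\mathbb E_{x\sim\mathcal P}\,u_n(p_n(x,\theta_n),w).$$
Client $n$ minimizes $L_n+\mathbb E_x\mathrm{KL}(\bar p\|p_n)+U_n$, holding the target fixed when differentiating. Its gradient is
$$g_n(\Theta,w)=\nabla L_n+\mathbb E_x\big[\nabla f_n^\top(p_n-\bar p)\big]+\nabla_{\theta_n}U_n.\tag{1}$$
We omit the less-forgetting regularizers of [1], whose gradients vanish at their anchor points.

### B. Convergence Criterion

For a distribution $\nu$ over discriminators, define
$$\mathcal E(\Theta,\nu)=\frac1N\sum_n\|\mathbb E_{w\sim\nu}g_n(\Theta,w)\|^2+\mathbb E_{w\sim\nu}\|\nabla_w\mathcal U(\Theta,w)\|^2.$$
For a point mass, this is the squared-gradient criterion of [1], with more weight on the discriminator. A small gradient does not show that the discriminator is a good one, so we also control
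$$\mathrm{Gap}_D(\Theta,\nu)=\Big[\max_{\|w\|\le D}\mathcal U(\Theta,w)-\mathbb E_{w\sim\nu}\mathcal U(\Theta,w)\Big]_+.$$

### C. Two Obstructions

The algorithm in [1] broadcasts $\bar f$, but the objective in [1] uses the average of the other $N-1$ clients. Let $g_n^{\rm loo}$ denote (1) with this leave-one-out target.

**Proposition III.1 (Leave-one-out targets).** *There is an instance satisfying the assumptions of [1], with $N=K=2$ and a constant discriminator, such that*
$$\inf_\Theta\big(\|g_1^{\rm loo}\|^2+\|g_2^{\rm loo}\|^2\big)>0.$$
*On this instance, the conclusion of [1, Theorem V.8] fails.*

The next result explains why we randomize the discriminator.

**Proposition III.2 (Deterministic discriminators).** *There is a smooth instance of (1) on which, for every $D\ge\pi$, the quantity $\mathcal E+\mathrm{Gap}_D^2$ is bounded away from zero over all $\Theta$ and all point masses $\nu$.*

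Proofs not given in the text are in the supplementary material.

## IV. Proposed Algorithm: FedPAL

### A. Min-Max Game Formulation

Equip the joint parameter space with the norm $\|\Theta\|^2=\frac1N\sum_n\|\theta_n\|^2$ and its inner product. Let $\Lambda(z)=\ln\sum_ke^{z_k}$ and
$$A(\Theta)=\frac1N\sum_nL_n(\theta_n)+\mathbb E_x\Big[\frac1N\sum_n\Lambda(f_n)-\Lambda(\bar f)\Big].$$

**Lemma IV.1 (Common potential).** *We have $A\ge0$ and $\nabla_\Theta(A+\mathcal U)=g:=(g_n)_n$.*

*Proof.* The losses are nonnegative and $\Lambda$ is convex, so $A\ge0$. Since $\nabla\Lambda=\psi$, the Euclidean partial gradient in $\theta_n$ is $g_n/N$. ∎

### B. Perturbed Best Response

Fix $D\ge2NKT\tau$, and set
$$\tilde d=d\ln D,\qquad \gamma=\tau^{-1/2},\qquad W=\{w:\|w\|\le D^2\}.$$
Let $Z$ be the centered Gaussian process with covariance $e^{-\|w-w'\|^2/2}$, which has smooth sample paths. For a continuous function $S:W\to\mathbb R$, define
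$$\Psi(S)=\mathbb E_Z\max_{w\in W}\Big[S(w)-\frac{\|w\|^2}{D^3}+\gamma Z(w)\Big].\tag{2}$$
Let $\nu_S$ be the law of the maximizer, with ties broken measurably.

### C. FedPAL Algorithm

A sample $\xi$ consists of independent draws of a public input $x$, a uniform client index $j$, and one local example per client. Let $g(\Theta,w;\xi)$ be (1) with expectations replaced by these draws. With $p^\circ$ the uniform probability vector, put
$$\mathcal U(\Theta,w;\xi)=u_j(p_j(x,\theta_j),w)-u_j(p^\circ,w)+\frac1N\sum_nu_n(p^\circ,w).$$
Write $H=(g,\mathcal U,\nabla_w\mathcal U)$ for both the sampled and the expected quantities. FedPAL maintains an estimate $\hat H=(\hat g,S,\nabla S)$ of $H$ *as a function of $w$*. It is represented by the finitely many samples used to form it.

**Algorithm 1 (FedPAL).** For $t=0,\dots,T-1$:

1. Draw $\tau$ fresh samples and set $\hat H^{t,0}(\cdot)=\frac1\tau\sum_rH(\Theta^{t,0},\cdot\,;\xi_r)$.
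2. For $i=0,\dots,\tau-1$:
   - Set $\nu^{t,i}=\nu_{S^{t,i}}$.
   - Each client sets $\theta_n^{t,i+1}=\theta_n^{t,i}-\eta\,\mathbb E_{w\sim\nu^{t,i}}\hat g_n^{t,i}(w)$.
   - Draw a fresh $\xi$ and set $\hat H^{t,i+1}=\hat H^{t,i}+H(\Theta^{t,i+1},\cdot\,;\xi)-H(\Theta^{t,i},\cdot\,;\xi)$.
3. Set $\Theta^{t+1,0}=\Theta^{t,\tau}$.

The output is $(\Theta^{t,i},\nu^{t,i})$ for uniformly random $t<T$ and $i<\tau$.

To evaluate $H(\Theta,\cdot\,;\xi)$, every client uploads $f_n(x,\theta_n)$, and the server broadcasts $\bar f$ and $f_j$. Transmitted coordinates are rounded to multiples of $D^{-4}$. Every party can then update $S$, and client $n$ can update $\hat g_n$, which it keeps private.

## V. Theoretical Analysis

### A. Communication Overhead

FedPAL makes $3T\tau$ evaluations of $H$. Each costs $K$ numbers upstream and $2K$ numbers downstream per client, the same as one public sample in FedAL. Under the assumption below, each number takes $O(\log D)$ bits.

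### B. Convergence Analysis

**Assumption V.1 (Regularity).** There is $G\ge1$ such that, for all $n,x,y$:

1. The maps $f_n(x,\cdot)$, $\ell(y,f_n(x,\cdot))\ge0$, and $u_n(\cdot,\cdot)$ are $G$-Lipschitz and have $G$-Lipschitz derivatives.
2. We have $\|f_n(x,\theta_n^{0,0})\|\le G$ and $u_n(\cdot,0)\ge-G-\ln N$.

Part 1 lists the Lipschitz and smoothness properties used in the proof in [1], with smoothness of the losses made explicit. Part 2 only normalizes the initialization. Let $\Delta=1+\frac1N\sum_nL_n(\theta_n^{0,0})$.

**Theorem V.2 (Convergence error of FedPAL).** *Under Assumption V.1, there are $c,C>0$, depending only on $G$, such that the following holds. For all $T,\tau\ge1$ and $D\ge2NKT\tau$, FedPAL with $\eta=c/\sqrt{\tilde d\tau}$ satisfies*
$$\frac1{T\tau}\sum_{t<T}\sum_{i<\tau}\mathbb E\Big[\mathcal E(\Theta^{t,i},\nu^{t,i})+\mathrm{Gap}_D(\Theta^{t,i},\nu^{t,i})^2\Big]\le C\Bigg(\frac\Delta T\sqrt{\frac{\tilde d}\tau}+\frac{\tilde d}\tau\Bigg).\tag{3}$$
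*Each client sends and receives at most $CKT\tau\ln D$ bits.*

Theorem V.2 has the following consequences.

- **Rate.** Take $\tau=dT^2$, $R=T\tau$, and $D=2NKR$. Then (3) is $O(\Delta(d/R)^{2/3}\ln D)$. For fixed $G$ and $\Delta$, error $\epsilon^2$ costs $\tilde O(Kd\,\epsilon^{-3})$ bits per client.
- **Heterogeneity and size.** The bound does not depend on the dissimilarity of the local data, the client model dimensions, or the size of the public dataset. It depends on $N$ and the comparison radius $D$ only through $\ln D$.
- **Leave-one-out targets.** We have $\|g_n^{\rm loo}-g_n\|\le G\,\mathbb E_x\|f_n-\bar f\|/(N-1)$. For bounded logits, (3) therefore also holds for $g^{\rm loo}$ with an additional term $O(N^{-2})$. By Proposition III.1, this term cannot be dropped.

### C. Lower Bound

We now allow any randomized interactive protocol. Each client knows its own model and data completely, has unlimited computing power, may send arbitrary messages, and outputs only its own parameter.

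**Theorem V.3 (Optimality).** *There are absolute constants $G,\Delta_0,c,\epsilon_0>0$ with the following property. Consider the instances satisfying Assumption V.1 with $N=K=2$, $d=1$, a constant discriminator, and $\Delta\le\Delta_0$. Let $\epsilon\le\epsilon_0$. If a protocol exchanges at most $B$ bits and achieves $\mathbb E\,\mathcal E\le\epsilon^2$ on every such instance, then*
$$B\ge\frac{c\,\epsilon^{-3}}{\log^3(1/\epsilon)}.$$
*The hard instances have $O(1/\epsilon)$ parameters per client.*

The proof hides a path of length $m\asymp1/\epsilon$ in a binary tree. Each correct step raises the correlation between the clients' outputs by order $1/m$. Every approximate stationary point reveals the path, and finding the path costs $\tilde\Omega(m^3)$ bits.

## VI. Conclusion

Once the distillation target is corrected, black-box federated KD with a randomized nonconcave discriminator converges with exponent $2/3$, and no protocol has a better exponent. We have not determined the optimal dependence on $d$ and $K$. It also remains to identify the nonconcave discriminators for which the response (2) can be computed efficiently.

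## Supplementary Material

Auxiliary symbols are local to each subsection. The logistic function is denoted by $\sigma$.

### A. Preliminaries

**Fact A.1 (Martingale inequality [24]).** Let $m_r(w)$ be Euclidean martingale differences for a common filtration, indexed by $w$ in a set of size $J$. Then
$$\mathbb E\max_w\Big\|\sum_rm_r(w)\Big\|^2\le C\ln(2J)\sum_r\mathbb E\max_w\|m_r(w)\|^2.$$
This follows from the $(q-1)$-smoothness of $\frac12\|\cdot\|^2_{\ell_q(\ell_2)}$ with $q=2+\ln J$.

**Fact A.2 (Gaussian maxima).** $\mathbb E\max_W(Z^2+\|\nabla Z\|^2)\le C\tilde d$.

Indeed, $Z(w)$ and $\langle v,\nabla Z(w)\rangle$, for unit $v$, have variance one. Their canonical distances are at most $\|v-v'\|+\sqrt3\|w-w'\|$, so their covering numbers at scale $r\le2$ are at most $(CD^2/r)^{2d}$. Dudley's entropy bound and Gaussian concentration give the claim.

**Fact A.3 (Unique disjointness [25], [26]).** Two parties hold subsets of a universe of size $J$, with at most one common element. Deciding whether the subsets intersect, with public coins and error at most $1/3$, requires $\Omega(J)$ bits.

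### B. Proof of Proposition III.1

Let $\varphi$ be uniform on the circle and put $\mu(b)=\mathbb E[\cos\varphi\,\sigma(b+\cos\varphi)]$. This function is positive and tends to zero as $b\to\infty$. Fix $b$ with $\mu(b)<\mu(0)$.

A public input is $(a,\varphi)$, with $a$ uniform on $\{0,1\}$. The parameters are scalars, and client $n$ outputs $(z_n,0)$, where
$$z_1=ba+\cos(\varphi+\theta_1),\qquad z_2=b(1-a)+\cos(\varphi+\theta_2+a\pi/2).$$
On local inputs both models output zero, so the local losses are constant.

By periodicity, $\mathbb E[\sigma(z_n)\,\partial z_n/\partial\theta_n]=0$. With $\delta=\theta_1-\theta_2$, a change of variable gives
$$g_1^{\rm loo}=\mathbb E[\sin(\varphi+\theta_1)\sigma(z_2)]=\tfrac12\big(\mu(b)\sin\delta-\mu(0)\cos\delta\big),$$
$$g_2^{\rm loo}=\mathbb E[\sin(\varphi+\theta_2+a\pi/2)\sigma(z_1)]=\tfrac12\big(\mu(b)\cos\delta-\mu(0)\sin\delta\big).$$
The sum of their squares is at least $(\mu(0)-\mu(b))^2/4$. The integrands are Lipschitz in $\varphi$ uniformly in $\Theta$, so a positive bound persists when the circle is replaced by a fine finite grid.

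All models are smooth with bounded derivatives, so the assumptions of [1] hold. The local stage of FedAL does not move the parameters. Both less-forgetting anchors thus equal $\theta_n^{t,0}$, and the gradient of the client objective there is $g_n^{\rm loo}$. Hence the left side of [1, Theorem V.8] stays bounded away from zero for step sizes $(T\tau)^{-1/2}$. Its right side tends to zero as $T\to\infty$, for any finite value of the initial gap. ∎

### C. Proof of Proposition III.2

Take $N=K=2$ and $d=1$. Client 1 outputs $(\theta,-\theta)$ on every input and has uniform local labels. Client 2 outputs zero. For a probability vector whose first coordinate exceeds its second by $y$, the discriminator has logits $(a,0)$, where $a=y\sin w+\cos^2w$. With $y=\tanh\theta$,
$$2\,\mathcal U=\ln\sigma(a)+\ln\sigma(-\cos^2w),\qquad g_1=2\tanh\theta-\tanh(\theta/2)+\sigma(-a)(1-y^2)\sin w.$$

Suppose that $w$ is a best response. Comparing it with $-w$ gives $y\sin w\ge0$, so $g_1\ne0$ if $\theta\ne0$. If $\theta=0$, a best response has $\cos w=0$, and then $|g_1|=1/2$.

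Thus the continuous function $g_1^2+\mathrm{Gap}_D^2$ never vanishes. It is periodic in $w$, and $|g_1|\to1$ uniformly as $|\theta|\to\infty$. Its infimum is therefore positive. ∎

### D. Proof of Theorem V.2

Here $C$ depends only on $G$, and in particular not on the step-size constant $c\le1$. Put
$$\alpha=\sqrt{\tilde d/\tau},\qquad \beta=\sqrt{\tilde d\tau},\qquad V_t=\sum_{i<\tau}\mathbb E\|\Theta^{t,i+1}-\Theta^{t,i}\|^2,$$
$$e^{t,i}=\sup_{w\in W}\|\hat H^{t,i}(w)-H(\Theta^{t,i},w)\|.$$
Then $\eta=c/\beta$, $\eta\tau=c/\alpha$, $\alpha\beta=\tilde d$, $\beta\ge1$, and $1/D\le\min\{\alpha,\alpha^2\}$.

The first two derivatives of the softmax are bounded independently of $K$, and $\|\bar f(\Theta')-\bar f(\Theta)\|\le G\|\Theta'-\Theta\|$. Assumption V.1 therefore gives the following properties.

- The sample $H(\Theta,w;\xi)$ is unbiased, is within $C$ of its mean, and is $C$-Lipschitz in $w$. For its second component, this uses $|u_j(p,w)-u_j(p^\circ,w)|\le\sqrt2G$.
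- We have $\mathbb E_\xi\sup_w\|H(\Theta',w;\xi)-H(\Theta,w;\xi)\|^2\le C\|\Theta'-\Theta\|^2$. In particular, $A+\mathcal U(\cdot,w)$ is $C$-smooth for every $w$.
- Rounding changes an evaluation of $H$ by at most $CD^{-3}$, uniformly in $w$.

Each sampled $g_n$ has norm at most $C$, so $\|\hat g_n\|\le C\tau$. All transmitted logits thus have norm at most $CT\tau^2\le CD^2$. This proves the bit count.

**Lemma D.1 (Uniform tracking).** *For $0\le i\le\tau$, we have $\mathbb E(e^{t,i})^2\le C\alpha(\alpha+\beta V_t)$. Consequently $\mathbb Ee^{t,i}\le C(\alpha+\beta V_t)$.*

*Proof.* Replace the rounded evaluations along the actual trajectory by exact ones. This changes the error by at most $C\tau D^{-3}$.

The resulting error is a sum of martingale differences. The first $\tau$ have norm at most $C/\tau$. The remaining ones have expected squared suprema summing to at most $CV_t$.

The error is $C\tau$-Lipschitz in $w$. Passing to a $D^{-2}$-net of $W$, of size at most $(3D^4)^d$, therefore costs at most $C/D$. Fact A.1 gives the bound $C\tilde d(1/\tau+V_t)$, as claimed. ∎

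**Lemma D.2 (Smoothness of the perturbed maximum).** *If $\delta:W\to\mathbb R$ is $\lambda$-Lipschitz and $|\delta|\le\lambda$, then*
$$\Psi(S+\delta)\le\Psi(S)+\mathbb E_{\nu_S}\delta+C\beta\lambda^2.$$

*Proof.* Fix $Z$. Let $\varphi$ be the function maximized in (2), and let $\hat w$ be its maximizer. For a continuous function $Y$, set
$$\mathcal B(Y)=\max_W(\varphi+Y)-\varphi(\hat w)-Y(\hat w)\ge0.$$
Let $Z'$ be an independent copy of $Z$. For $w\ne\hat w$, the variable $Z'(w)-Z'(\hat w)$ is centered Gaussian with standard deviation
$$\varrho=\sqrt{2\big(1-e^{-\|w-\hat w\|^2/2}\big)}\ge0.88\min\{1,\|w-\hat w\|\}.$$
Use $w$ as a candidate maximizer when this variable is positive, and use $\mathcal B\ge0$ otherwise. This gives
$$2\,\mathbb E_{Z'}\mathcal B(3\lambda Z')\ge\varphi(w)-\varphi(\hat w)+3\lambda\varrho\sqrt{2/\pi}\ge\varphi(w)-\varphi(\hat w)+\delta(w)-\delta(\hat w),$$
because $\delta(w)-\delta(\hat w)\le2\lambda\min\{1,\|w-\hat w\|\}$. Maximizing over $w$ yields $\mathcal B(\delta)\le2\,\mathbb E_{Z'}\mathcal B(3\lambda Z')$.

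Now average over $Z$. We have $\mathbb EZ'(\hat w)=0$, and $\gamma Z+3\lambda Z'$ has the law of $\sqrt{\gamma^2+9\lambda^2}\,Z$. Hence
$$\Psi(S+\delta)-\Psi(S)-\mathbb E_{\nu_S}\delta\le2\big(\sqrt{\gamma^2+9\lambda^2}-\gamma\big)\mathbb E\max_WZ\le\frac{9\lambda^2}\gamma\mathbb E\max_WZ.$$
Fact A.2 completes the proof. ∎

*Proof of Theorem V.2.*

**One iteration.** Define
$$\mathcal L^{t,i}=A(\Theta^{t,i})+\Psi(S^{t,i}),\qquad \bar g^{t,i}=\mathbb E_{w\sim\nu^{t,i}}g(\Theta^{t,i},w).$$
Drop the indices, and mark the next iterate by $+$. The step $s=\Theta^+-\Theta$ is determined before the fresh sample is drawn, and $\|s/\eta+\bar g\|\le e$.

Up to rounding, $S^+-S$ is the function
$$\delta(w)=u_j(p_j(x,\theta_j^+),w)-u_j(p_j(x,\theta_j),w).$$
It satisfies the hypothesis of Lemma D.2 with $\lambda=G^2\|\theta_j^+-\theta_j\|$. Moreover, $\mathbb E_\xi\lambda^2=G^4\|s\|^2$ and $\mathbb E_\xi\delta=\mathcal U(\Theta^+,\cdot)-\mathcal U(\Theta,\cdot)$.

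The map $\Psi$ is 1-Lipschitz in the supremum norm. Lemmas D.2 and IV.1 and the smoothness of $A+\mathcal U(\cdot,w)$ therefore give
$$\begin{aligned}\mathbb E_\xi\mathcal L^+-\mathcal L&\le\langle\bar g,s\rangle+C\beta\|s\|^2+CD^{-3}\\&\le-\frac\eta2\|\bar g\|^2-\Big(\frac1{2c}-C\Big)\beta\|s\|^2+\frac\eta2e^2+CD^{-3}.\end{aligned}\tag{4}$$

**One round.** Let $\Phi(\Theta)=A(\Theta)+\Psi(\mathcal U(\Theta,\cdot))$, so that $|\mathcal L^{t,i}-\Phi(\Theta^{t,i})|\le e^{t,i}$. Sum (4) over $i$, and replace $\mathcal L$ by $\Phi$ at both ends. By Lemma D.1 and $\eta\tau=c/\alpha$, all tracking and rounding errors together contribute at most $C(\alpha+\beta V_t)$. For sufficiently small $c$,
$$\mathbb E\Phi(\Theta^{t+1,0})-\mathbb E\Phi(\Theta^{t,0})\le-\frac\eta2\sum_{i<\tau}\mathbb E\|\bar g^{t,i}\|^2-\beta V_t+C\alpha.$$

**All rounds.** We have $A\ge0$ and $A(\Theta^{0,0})\le\Delta+2G$. Also $|\mathcal U(\Theta,w)-\mathcal U(\Theta',w)|\le\sqrt2G$ for all $\Theta,\Theta',w$. Thus $\Phi(\Theta^{0,0})-\inf\Phi\le C\Delta$, and
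$$\frac\eta2\sum_{t,i}\mathbb E\|\bar g^{t,i}\|^2+\beta\sum_tV_t\le C(\Delta+T\alpha).$$
Now fix $c$. Together with Lemma D.1, this gives
$$\frac1{T\tau}\sum_{t,i}\mathbb E\big[\|\bar g^{t,i}\|^2+(e^{t,i})^2\big]\le C\alpha\Big(\frac\Delta T+\alpha\Big).\tag{5}$$

**The discriminator.** Let $\hat w$ be the maximizer in (2). For every $w$ with $\|w\|\le D$,
$$\mathcal U(\Theta,w)-\mathcal U(\Theta,\hat w)+\frac{\|\hat w\|^2}{D^3}\le2e+\frac1D+2\gamma\max_W|Z|.\tag{6}$$
Averaging over $Z$ gives $\mathrm{Gap}_D\le2e+C\alpha$.

Next take $w=0$ in (6) and use $\mathcal U\le0$. The penalty equals $D$ on $\partial W$, and $D\ge N\tau$. Markov's inequality therefore gives
$$\nu(\partial W)\le\frac{G+\ln N+2e+C\alpha}D\le C(e^2+\alpha^2).$$
On $\partial W$ we use $\|\nabla_w\mathcal U\|\le G$. At an interior maximizer, the first-order condition gives
$$\|\nabla_w\mathcal U(\Theta,\hat w)\|\le e+\frac2D+\gamma\max_W\|\nabla Z\|.$$
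By Fact A.2, $\mathbb E_\nu\|\nabla_w\mathcal U\|^2+\mathrm{Gap}_D^2\le C(e^2+\alpha^2)$. Combining this with (5) proves (3). ∎

### E. Proof of Theorem V.3

Here all constants are absolute and $m$ is a large integer. A function is *regular* if it and its gradient are $C$-Lipschitz. We first realize bilinear objectives by distillation. We then build an objective whose stationary points reveal a hidden path, and finally bound the cost of finding that path.

#### 1) Realizing bilinear objectives

**Lemma E.1.** *Let $\xi$ have a public finite distribution. Let $F_1(\xi,\cdot)$ and $F_2(\xi,\cdot)$ be regular and bounded by $C$. Let $B_1,B_2\ge-C$ be regular and at most $C$ at the initial points. Then there is an instance in the class of Theorem V.3 with*
$$(g_1,g_2)=c_0\nabla\big[B_1(\theta_1)+B_2(\theta_2)-\mathbb E_\xi F_1(\xi,\theta_1)F_2(\xi,\theta_2)\big],$$
*where the gradient is Euclidean and $c_0>0$ is absolute. The model of client $n$ depends only on $(F_n,B_n)$.*

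*Proof.* We first find a probability vector $(q_r)_{r\ge1}$ with $q_1\ge1/2$ and signs $\varepsilon_r$ such that
$$\sum_rq_r\ln(1+\varepsilon_ru^r/2)=q_1u/2\qquad(|u|\le1).\tag{7}$$
Start with $q_1=\varepsilon_1=1$. For $n\ge2$, choose $q_n\ge0$ and $\varepsilon_n$ to cancel the coefficient of $u^n$. Then
$$q_n\le\sum_{rk=n,\ k\ge2}q_r2^{1-k}/k.$$
Since $\sum_{k\ge2}2^{1-k}/k\le1/2$, every partial sum of $(q_r)$ is at most 2. The double series thus converges absolutely, and normalization gives (7).

After a constant rescaling, assume $|F_n|\le1/2$. A public input is $(\xi,r)$ with $r\sim q$. Client $n$ outputs $(z_n,-z_n)$, where $\tanh(z_n/2)=a_n$ and
$$a_1=\varepsilon_rF_1^r/2,\qquad a_2=F_2^r.$$
These logits are bounded and regular uniformly in $r$. The addition formula for $\cosh$ gives
$$\Lambda(f_1)+\Lambda(f_2)-2\Lambda(\bar f)=\ln(1+a_1^2)+\ln(1+a_2^2)-2\ln(1+a_1a_2).$$
By (7), the last term has mean $-q_1\mathbb EF_1F_2$.

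Set $L_n=q_1B_n-\mathbb E\ln(1+a_n^2)+C'$, with $C'$ large enough that $L_n\ge1$. This is the cross-entropy of one local example with label 2 and logits $(\ln(e^{L_n}-1),0)$, which are regular. Lemma IV.1 completes the proof. ∎

The countable public distribution can be replaced by a finite dataset. Sample gradients are uniformly bounded, so the change in $(g_1,g_2)$ can be made arbitrarily small, uniformly in $\Theta$.

#### 2) A landscape that hides a path

Write $\theta=(t,b)\in\mathbb R\times\mathbb R^m$. The coordinate $t$ acts as a clock, and $b_k$ stores the $k$th step of the path. Put $u_k=t-4(k-1)$.

Let $\chi(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Define
$$h(u)=\int_{-\infty}^u\big(\chi(v)-\chi(v-4)\big)\,dv,\qquad \kappa(u,y)=1-\chi(u-1)(1-\chi(y)),$$
$$\phi(u,y)=h(u)\kappa(u,y)+\tfrac1{16}\chi(u)\chi(4-u)\sigma(y).$$
Then $h(2)=3/2$, $h(4)=7/2$, and $h=4$ on $[5,\infty)$. The function $\phi$ is nonnegative, vanishes for $u\le0$, and equals $h(u)\chi(y)$ for $u\ge4$. Define a gate $Q$ by
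$$\omega_k=\chi(u_k-2)\chi(2-|b_k|),\qquad \omega=\sum_k\omega_k,\qquad Q=1-\chi(\omega).$$
It satisfies $\partial_tQ\le0$ and
$$Q>0\ \text{ and }\ u_k\ge3\quad\Longrightarrow\quad|b_k|>1.\tag{8}$$

At most one of the numbers $a_k=\chi(u_k-2)$ lies in $(0,1)$. Hence $\nabla\omega$ is $C$-Lipschitz and $\|\nabla\omega\|^2=\sum_k\|\nabla\omega_k\|^2$. The identity $\chi'^2=\pi^2\chi(1-\chi)$ gives
$$\pi^2a_k\omega_k(1-\omega_k)\le\|\nabla\omega_k\|^2\le2\pi^2\omega_k.$$
The upper bound shows that $Q$ is regular. For $\omega\le1$, the lower bound and $a_k\ge\omega_k$ give $\|\nabla\omega\|^2\ge\pi^2(1-\omega)\omega^2/2$. Therefore
$$\tfrac14\le Q\le\tfrac34\quad\Longrightarrow\quad\|\nabla Q\|\ge c.\tag{9}$$

A *node* is a sign string $v$ of length $k\in\{1,\dots,m\}$. For any sign string $v$, let $I_v$ indicate that $v_ib_i>0$ for all $i\le|v|$. For a node of length $k$ with children $v+$ and $v-$, put
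$$\varphi_v=Q\,I_{v_{<k}}\,\phi(u_k,v_kb_k),\qquad \alpha_v=\varphi_v-\varphi_{v+}-\varphi_{v-}.$$
The child terms are absent when $k=m$. By (8), $Q\phi(u_k,v_kb_k)$ vanishes near every discontinuity of $I_{v_{<k}}$. Thus $\varphi_v$ and $\alpha_v$ are bounded and regular.

We claim that $\alpha_v\ge0$ and that $\alpha_v$ vanishes outside the convex set
$$\mathcal C_v=\{0\le u_k\le9,\ \ v_ib_i\ge1\text{ for all }i<k\},$$
where the constraint $u_k\le9$ is dropped if $k=m$. This follows from (8) when $k=m$ or $u:=u_{k+1}\le0$. Otherwise (8) gives
$$\alpha_v=QI_v\big[h(u+4)-\phi(u,b_{k+1})-\phi(u,-b_{k+1})\big].$$
For $0<u\le2$, the subtracted terms sum to at most $3+1/16<h(4)$. For $u\ge2$, they sum to at most $h(u)+\frac1{16}\mathbf 1_{u<4}\le4=h(u+4)$. For $u\ge5$ and $Q>0$, they sum to exactly 4. This proves the claim.

Let $s\in\{\pm1\}^m$ be the hidden path, and let $|v\wedge s|$ be the length of the longest common prefix of $v$ and $s$. Telescoping gives
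$$\sum_v|v\wedge s|\,\alpha_v=\sum_k\varphi_{s_{\le k}}=QR_s,\qquad R_s=\sum_kI_{s_{<k}}\phi(u_k,s_kb_k).\tag{10}$$
Set
$$\Gamma_s=Q(m+R_s)-t/2,\qquad \Omega=[2,4m]\times[-2,2]^m,\qquad \Omega'=[1,4m+1]\times[-3,3]^m.$$
Let $P_\Omega=\sqrt{1+\mathrm{dist}(\cdot,\Omega)^2}$, and define $P_{\Omega'}$ likewise. Both are convex and regular.

**Lemma E.2.** *If $\theta\in\Omega'$ and $I_{s_{<m}}=0$, there is a unit vector $e$ with $\partial_e\Gamma_s\ge c$ and $\partial_eP_\Omega\le0$.*

*Proof.* Let $k=\min\{m,\lceil t/4\rceil\}$, $u=u_k>0$, and $y=s_kb_k$. Each of the following directions satisfies $\partial_eP_\Omega\le0$:

- decreasing $t$ when $t\ge2$;
- increasing $t$ when $t\le4m$;
- increasing $y$ when $y\le2$;
- following $\nabla Q$, which is supported on coordinates that lie within their ranges in $\Omega$.

If $Q=0$, then $t>2$ and $\partial_t\Gamma_s=-1/2$, since $Q(m+R_s)$ is at a minimum. So assume $Q>0$. By (8), each term $i<k$ of $R_s$ locally equals $I_{s_{\le i}}h(u_i)$, which is constant for $i\le k-2$. The terms $i>k$ have zero gradient.

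If $I_{s_{<k}}=0$, it follows that $t>4$, $\partial_tR_s=0$, and $\partial_t\Gamma_s\le-1/2$.

It remains to treat $I_{s_{<k}}=1$. Then $k<m$, $u\in(0,4]$, and $R_s$ has the same gradient as $h(u+4)+\phi(u,y)$. This also holds for $k=1$, where $u\ge1$ and $h'(u+4)=0$.

On $(0,4]$ we have $h'(u+4)+h'(u)=1$. Moreover, $0\le\kappa\le1$ and $\partial_u\kappa\le0$, and the last term of $\phi$ has $u$-derivative at most $1/8$ in absolute value. Thus $\partial_tR_s\le9/8$ and $\|\nabla R_s\|\le C$. There are five cases.

1. If $Q\le1/4$, then $t>2$ and $\partial_t\Gamma_s\le9/32-1/2<0$.
2. If $1/4\le Q\le3/4$, then by (9) the derivative along $\nabla Q/\|\nabla Q\|$ is at least $cm-C\ge1$.
3. Suppose that $Q>3/4$ and that $u\le1$, or $y\ge2$, or both $u\ge3$ and $y\ge1$. Then $\partial_tQ=0$, $\kappa=1$, and $\partial_u\kappa=0$. Hence $\partial_t\Gamma_s\ge\frac34\cdot\frac78-\frac12>0$.
4. If $Q>3/4$, $u\ge2$, and $y\le0$, then $\kappa=\partial_u\kappa=h'(u+4)=0$. Hence $\partial_t\Gamma_s\le-3/8$.
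5. Otherwise $Q>3/4$, and (8) leaves only $1<u<3$ and $y<2$, with $u<2$ or $y>0$. Then $\partial_yQ\ge0$, so $\partial_y\Gamma_s\ge\frac34\cdot\frac1{16}\sigma'(3)$. ∎

We now split this landscape between two clients. Let $M=m^6$. For each node $v$ and each $j\le M$, client 1 holds a sign $X_{vj}$ and client 2 holds a sign $Y_{vj}$. Given $s$, the pairs are independent, have uniform marginals, and satisfy
$$\mathbb E[X_{vj}Y_{vj}]=\frac{|v\wedge s|}{2m}.\tag{11}$$
Put $\hat\rho_{vv'}=\frac1M\sum_jX_{vj}Y_{v'j}$. Call the input *typical* if every $\hat\rho_{vv'}$ is within $m^{-2}$ of its mean. By Hoeffding's inequality, the input is typical with probability at least $1-2\cdot4^{m+1}e^{-m^2/2}\ge3/4$.

Give a node of length $k$ the color $(k\bmod3,v_k)$. There are six colors, and distinct nodes of the same color have sets $\mathcal C_v$ at distance at least 2. Write $v\sim v'$ when the colors agree. Define the regular functions
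$$\beta_v=\chi\big(2-4\,\mathrm{dist}(\cdot,\mathcal C_v)\big).$$
Thus $\beta_v=1$ within distance $1/4$ of $\mathcal C_v$, and $\beta_v=0$ beyond distance $1/2$.

Let $\zeta(\theta)\in\mathbb R^{2m}$ have coordinates $\tanh b_k$ and $\tanh(t-4k)$ for $k\le m$. This map is $C$-Lipschitz. The clients have parameters $\theta$ and $\theta'$, both initialized at $(2,0)$, and the objective is
$$\mathcal H=-2\sum_{v\sim v'}\hat\rho_{vv'}\alpha_v(\theta)\beta_{v'}(\theta')-Q(\theta)+\frac{t+\|\zeta(\theta)-\zeta(\theta')\|^2}{2m}+C_1\big(P_\Omega(\theta)+P_{\Omega'}(\theta')\big).$$

For every choice of signs, $\mathcal H$ has the form required by Lemma E.1. Its first term is $-12$ times the average, over colors and $j$, of the product of $\sum_vX_{vj}\alpha_v$ and $\sum_vY_{vj}\beta_v$, each summed over one color. These sums are bounded and regular, because their summands have separated supports. The term in $\zeta$ is an average of $2m$ squares, which we expand. Finally, $t/(2m)+C_1P_\Omega\ge-C$ for $C_1\ge1$.

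**Lemma E.3.** *For suitable absolute $C_1,c_1>0$, if the input is typical and $\|\nabla\mathcal H\|\le c_1/m$, then $s_ib_i>0$ for all $i<m$.*

*Proof.* At most six terms of the first sum are active at any point. Replacing $\hat\rho$ by its mean therefore changes the gradient by $O(m^{-2})$. The resulting function $\bar{\mathcal H}$ contains only the terms with $v=v'$, and $\|\nabla\bar{\mathcal H}\|\le2c_1/m$.

The terms other than the two penalties have bounded gradients. Each penalty has gradient norm at least $C_1/\sqrt2$ at distance at least 1 from its box. For large $C_1$, we obtain $\theta\in\Omega'$ and $\mathrm{dist}(\theta',\Omega')\le1$.

Let $\delta=\theta'-\theta$, and consider $\langle\nabla_{\theta'}\bar{\mathcal H},\delta\rangle$. The penalty contributes nonnegatively, because it is convex and minimized at $\theta$. The first sum also contributes nonnegatively: if $\alpha_v(\theta)>0$, then $\theta\in\mathcal C_v$, and convexity gives $\langle\nabla\beta_v(\theta'),\delta\rangle\le0$.

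Each coordinate of $\zeta$ contributes nonnegatively as well, since $\tanh$ is increasing. For every coordinate of $\theta'$, some associated argument of $\tanh$ lies in $[-4,4]$. Hence
$$\frac{2c_1}m\|\delta\|\ge\frac cm\sum_i|\delta_i|\min\{1,|\delta_i|\}\ge\frac cm\min\{\|\delta\|,\|\delta\|^2\}.$$
For small $c_1$, this gives $\|\delta\|\le Cc_1<1/4$.

It follows that $\beta_v(\theta')=1$ whenever $\alpha_v(\theta)>0$. When $\alpha_v(\theta)=0$, nonnegativity gives $\nabla\alpha_v(\theta)=0$. By (10) and (11),
$$\Big\|\nabla_\theta\bar{\mathcal H}+\frac1m\nabla\Gamma_s-C_1\nabla P_\Omega\Big\|\le\frac{Cc_1}m.$$
If $I_{s_{<m}}=0$, Lemma E.2 supplies a unit vector $e$ with $\partial_e\bar{\mathcal H}\le-(c-Cc_1)/m$. This is a contradiction for small $c_1$. ∎

#### 3) The cost of finding the path

**Lemma E.4 (Direct-sum form of [22], [23]).** *Under a law $\mathsf P$, let $(X_i,Y_i)$ be finitely many independent pairs of uniform signs, with correlations in $[0,\rho]$, where $\rho\le1/2$. Partition the indices into blocks $E_k$. Let $\mathsf P_k$ be the law with the correlations in $E_k$ set to zero. Then the transcript $\Pi$ of any deterministic $B$-bit protocol between the holders of $X$ and $Y$ satisfies*
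$$\sum_k\mathrm{KL}(\mathsf P^\Pi\|\mathsf P_k^\Pi)\le112\rho^2B.$$

*Proof.* Order the indices so that the blocks are intervals. With all information quantities taken under $\mathsf P$, put
$$O_i=(\Pi,X_{<i},Y_{>i}),\qquad \delta_i=I(X_i;Y_i)-I(X_i;Y_i\mid O_i).$$

*Reduction to coordinates.* Fix $E=E_k$ and let $O=(\Pi,X_{<E},Y_{>E})$. The conditional law of $O$ given $(X_E,Y_E)$ is the same under $\mathsf P$ and $\mathsf P_k$. Under $\mathsf P_k$, the variables $X_E$ and $Y_E$ are independent given $O$, because each transcript corresponds to a rectangle of inputs. The chain rule gives
$$I(X_E;Y_E)=\mathrm{KL}\big(\mathsf P^{X_EY_EO}\|\mathsf P_k^{X_EY_EO}\big)\ge\mathrm{KL}(\mathsf P^\Pi\|\mathsf P_k^\Pi)+I(X_E;Y_E\mid O).$$
The last term equals $\sum_{i,j\in E}I(X_i;Y_j\mid\Pi,X_{<i},Y_{>j})$. Keeping only the terms with $i=j$ yields
$$\mathrm{KL}(\mathsf P^\Pi\|\mathsf P_k^\Pi)\le\sum_{i\in E_k}\delta_i.\tag{12}$$

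*One coordinate.* Let $r$ be the correlation of pair $i$. By the rectangle property, its law given $O_i$ has the form
$$q(x,y)=\frac{1+rxy}{1+rab}\,q^0(x,y),\qquad q^0(x,y)=\frac{(1+ax)(1+by)}4,$$
where $a,b\in[-1,1]$ depend on $O_i$. The mutual information of $q$ is
$$\mathrm{KL}(q\|q^0)-\mathrm{KL}(q_X\|q_X^0)-\mathrm{KL}(q_Y\|q_Y^0).$$
The mean of $q_X$ is $(a+rb)/(1+rab)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(q_X\|q_X^0)\le4r^2b^2$. Symmetrically, $\mathrm{KL}(q_Y\|q_Y^0)\le4r^2a^2$. Also $\mathrm{KL}(q\|q^0)=F(ab)$, where
$$F(z)=\tfrac12\ln(1-r^2)+\frac{z+r}{1+rz}\operatorname{artanh}r-\ln(1+rz).$$
We have $F(0)=I(X_i;Y_i)$. Since $r-r^3\le(1-r^2)\operatorname{artanh}r\le r$, for $|z|\le1$ we get
$$|F'(z)|=\frac{|(1-r^2)\operatorname{artanh}r-r-r^2z|}{(1+rz)^2}\le6r^2.$$
Therefore $\delta_i\le7\rho^2\,\mathbb E(a^2+b^2)$.

*Summation.* Given $O_i$ and $Y_i=y$, the mean of $X_i$ is $(a+ry)/(1+ray)$. This differs from $ry$ by at least $|a|/2$. Pinsker's inequality gives
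$$\mathbb Ea^2\le8I(X_i;\Pi\mid X_{<i},Y_{\ge i})\le8I(X_i;\Pi\mid X_{<i},Y).$$
The second step holds because $Y_{<i}$ is independent of $X_i$ given $(X_{<i},Y_{\ge i})$. The right sides sum to $8I(X;\Pi\mid Y)\le8B$. By symmetry, the terms $\mathbb Eb^2$ also sum to at most $8B$. Now apply (12). ∎

**Lemma E.5.** *Let $s$ be uniform and let the inputs follow (11). If the transcript of a deterministic $B$-bit protocol identifies $s_{<m}$ with probability at least $1/2$, then $B\ge cm^3/\log^3m$.*

*Proof.* We may assume $B\le m^3$. Let $l=\lceil4\log_2m\rceil$, and let $k$ range over the nonnegative multiples of $l$ with $k+l<m$. There are at least $m/(2l)$ such values. Given $s$, put
$$E_k=\{(v,j):k\le|v\wedge s|<k+l\}.$$
Let $\mathsf P_s$ be the law (11). Let $\mathsf P_{s,k}$ be obtained by lowering the correlations in $E_k$ to $k/(2m)$.

*The transcript laws are close on average.* Generate a pair in $E_k$ by declaring it *tied*, with equal uniform signs, with probability $k/(2m)$. An untied pair has correlation
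$$\frac{|v\wedge s|-k}{2m-k}\le\frac lm$$
under $\mathsf P_s$, and correlation zero under $\mathsf P_{s,k}$.

Condition on the positions and values of all tied pairs, and on all pairs outside $\bigcup_kE_k$. This information has the same law under all the measures. Lemma E.4 and convexity of KL give
$$\sum_k\mathrm{KL}(\mathsf P_s^\Pi\|\mathsf P_{s,k}^\Pi)\le112(l/m)^2B.\tag{13}$$

*The modified laws conceal the path.* We claim that for each $k$ and uniform $s$, the protocol succeeds under $\mathsf P_{s,k}$ with probability less than $1/4$.

Fix the coordinates of $s$ outside the window $\iota=(s_{k+1},\dots,s_{k+l})$. Consider the $2^l$ subtrees rooted at $(s_{\le k},\iota')$, for $\iota'\in\{\pm1\}^l$. Under $\mathsf P_{s,k}$:

- the law outside these subtrees does not depend on $\iota$;
- every subtree with $\iota'\ne\iota$ has constant correlation $k/(2m)$;
- subtree $\iota$ has a pattern of larger correlations, and this pattern does not depend on $\iota$.

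Take an instance of unique disjointness on $\{\pm1\}^l$, and permute the universe with public coins. Sample publicly the coordinates of $s$ outside the window and the pairs outside the subtrees. In every subtree, publicly sample ties with probability $k/(2m)$, together with their values. Then sample the untied pairs publicly so as to produce the larger pattern.

Each party keeps these public signs, except in subtrees outside its own set. There it replaces its untied signs by private uniform signs. If the two sets meet in one element, the resulting inputs have law $\mathsf P_{s,k}$ with $s$ uniform, and $\iota$ is that element.

The parties run the protocol and use two more bits to test whether the proposed window lies in both sets. If the success probability were at least $1/4$, five independent repetitions would solve unique disjointness with $O(m^3)$ bits. This contradicts Fact A.3, since $2^l\ge m^4$. The claim follows.

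For every $k$, the original and modified laws of $(s,\Pi)$ are thus at total variation distance at least $1/4$. Pinsker's inequality gives $\mathbb E_s\mathrm{KL}(\mathsf P_s^\Pi\|\mathsf P_{s,k}^\Pi)\ge1/8$. Averaging (13) over $s$ yields
$$\frac m{16l}\le112\Big(\frac lm\Big)^2B.\qquad∎$$

*Proof of Theorem V.3.* Take $m=\lfloor c_0c_1/(3\epsilon)\rfloor$, draw $s$ uniformly and the signs from (11), and realize $\mathcal H$ by Lemma E.1. The server has no private input, so client 1 can simulate it.

Here $\mathcal E=c_0^2\|\nabla\mathcal H\|^2/2$. By Markov's inequality, the output satisfies $\|\nabla\mathcal H\|\le3\epsilon/c_0\le c_1/m$ with probability at least $3/4$. The input is typical with probability at least $3/4$. By Lemma E.3, the signs of $b_1,\dots,b_{m-1}$ therefore equal $s_{<m}$ with probability at least $1/2$.

Let client 1 append these signs to the transcript, and fix the coins so as to preserve this success probability. Lemma E.5 gives $B+m\ge cm^3/\log^3m$, which proves the theorem. ∎
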